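# The Sample Complexity of Identifying Causal Changes Between Layered Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The difference DAG between two linear structural equation models (SEMs) with common noise variances is identifiable if its topological layering is valid for both models and a non-cancellation condition holds (Malik et al. 2024). The two models may be arbitrarily dense. We ask how many samples each layer costs. For well-conditioned models on $p$ variables whose difference DAG has fixed height $h$, we prove that the minimax sample size for finding the layers and all changes above a fixed size is of order
$$n_h(p)=p^{1-2^{-h}}(\log p)^{2^{-h}}.$$
Starting from $\log p$, every additional layer replaces the sample size by its geometric mean with $p$. If the layers are given and all changes are bounded away from zero, the minimax sample size is of order $n_{h-1}(p)$. In particular, three layers already require polynomially many samples, even when the difference has maximum degree two.

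## 1 INTRODUCTION

When a system is observed under two conditions, one often wants to know which causal effects differ between them. For linear SEMs, the edges whose weights change form the difference DAG (DDAG). A main reason to study it is statistical: a simple difference between two complicated models might be learnable from very little data (Wang et al. 2018).

Malik et al. (2024) give identifiability conditions for the DDAG that place no sparsity restriction on either model. Their algorithm removes one topological layer of the DDAG at a time, and re-estimates the difference of precision matrices after each removal. Their experiments use sample sizes proportional to $\log p$, and for finite-sample guarantees they refer to estimators of sparse differences of precision matrices.

That sparsity does not follow from sparsity of the DDAG. Changing one edge $j\to i$ changes the precision entry between $j$ and every other parent of $i$. The sample complexity under their conditions is therefore left undetermined. The number of layers sets the number of rounds of their algorithm, and we ask whether it also sets the amount of data that *any* algorithm needs.

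**Our contributions.** We show that it does. The *height* $h$ of the DDAG is the number of layers minus one.

1. Under quantitative forms of the conditions of Malik et al. (2024), the minimax sample size is of order $n_h(p)$, including the logarithmic factor (Theorem 1). The upper bound allows any sub-Gaussian noise, and its exponent does not depend on the condition number.
2. If all changes are bounded away from zero and the layers are given, the minimax sample size is of order $n_{h-1}(p)$. It is attained in polynomial time (Theorem 2).
3. We develop two tools for these results. One minimizes a score over exponentially many layerings from $o(p)$ samples. The other bounds the information that passes through a chain of dense layers.

| Height | Layers unknown (Theorem 1) | Layers given, changes bounded below (Theorem 2) |
|---|---|---|
| 1 | $(p\log p)^{1/2}$ | $\log p$ |
| 2 | $(p^3\log p)^{1/4}$ | $(p\log p)^{1/2}$ |
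| 3 | $(p^7\log p)^{1/8}$ | $(p^3\log p)^{1/4}$ |

The Supplementary Material contains the proofs.

## 2 RELATED WORK

**Learning a single DAG.** Identifiable linear SEMs of bounded degree can be learned from $O(\log p)$ samples (Ghoshal & Honorio 2018). Gao et al. (2022) obtain optimal rates for sparse Gaussian models with equal noise variances. We assume neither bounded degree nor equal variances across variables.

**Learning differences between graphs.** Zhao et al. (2014) and Jiang et al. (2018) estimate sparse differences of precision matrices. Methods for directed differences include those of Wang et al. (2018), Chen et al. (2023) and Bystrova & Devijver (2026). The closest finite-sample results we know are due to Ghoshal & Honorio (2019). They need $O(d^2\log p)$ samples under an incoherence condition, where $d$ bounds the number of nonzero entries in the differences of marginal precision matrices. They also prove a minimax lower bound $\Omega(d'\log(p/d'))$ for DDAGs of in-degree $d'$. Neither bound involves the height.

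**Dense models with few samples.** With isotropic covariates, the noise variance of a dense regression can be estimated from order $\sqrt p$ samples (Dicker 2014, Verzelen & Gassiat 2018). For unknown covariance, Kong & Valiant (2018) estimate moments of degree $r$ from order $p^{1-1/r}$ samples. By approximating the inverse with polynomials, they obtain the exponent $1-\Theta(1/\log(1/\epsilon))$ at accuracy $\epsilon$. Lu (2026) determines the minimax rate for one regression coefficient when $p/n$ is a constant greater than one, in terms of the condition number. We take the correspondence between degree $r$ and sample size $p^{1-1/r}$ from Kong and Valiant. What we add is the exact degree that a layered causal problem requires, its attainment when the layers are unknown, and lower bounds that match up to constants.

**Borrowed techniques.** Our score extends the Gaussian likelihood score for DAGs (see van de Geer & Bühlmann 2013). We minimize it by pairwise tests, in the manner of Birgé (1983). The hard instances use cyclic reduction of tridiagonal matrices (Buzbee et al. 1970). Their analysis is a strong data-processing argument (see Polyanskiy & Wu 2017) based on a transportation inequality.

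## 3 PRELIMINARIES

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The vector $\operatorname{diag}(A)$ is the diagonal of $A$, and $\operatorname{off}(A)$ is $A$ with its diagonal set to zero. A vector used as a weight in a matrix product stands for the corresponding diagonal matrix.

For $\kappa\in\{1,2\}$, the SEM $(B^{(\kappa)},D)$ generates $X=B^{(\kappa)}X+\varepsilon\in\mathbb R^p$. The noises are independent and centered, with covariance $D=\mathbf{Diag}(\sigma_i^2)$. The entry $B_{i,j}$ is the weight of $j\to i$. Let $\Sigma^{(\kappa)}$ be the covariance of $X$. We drop $\kappa$ from statements that hold for each model.

For $S\subseteq[p]$, let $\Omega^S$ be $(\Sigma_{S,S})^{-1}$ padded with zeros to size $p\times p$, and let $\Delta_\Omega^S$ be the difference of these matrices between the two models. The DDAG $\Delta$ is the support of $\Delta_B=B^{(1)}-B^{(2)}$. The *level* $L(i)$ is the length of the longest directed path in $\Delta$ starting at $i$, so $L$ is the minimal topological layering of $\Delta$. Put $L_k=\{i:L(i)=k\}$ and $V_k=\{i:L(i)\ge k\}$.

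**Assumption 1.** *All levels are at most $h$, and every edge $j\to i$ of either SEM has $L(j)>L(i)$.*

Each $V_k$ then contains all of its ancestors, which gives
$$(\Delta^{V_k}_\Omega)_{j,j}=\sum_{i\in V_k}\frac{(B^{(1)}_{i,j})^2-(B^{(2)}_{i,j})^2}{\sigma_i^2}.\tag{1}$$

**Assumption 2.** *$|(\Delta_\Omega^{V_k})_{j,j}|\ge 1/M$ whenever $L(j)>k\ge0$.*

**Assumption 3.** *Both covariance matrices have spectrum in $[1/M,M]$, and each $\varepsilon_i/\sigma_i$ has sub-Gaussian norm at most $M$.*

Our first two assumptions are Assumptions 2 and 3 of Malik et al. (2024), with a bound on the height and with "nonzero" replaced by a margin. Let $\mathcal M(h,M)$ be the class of pairs satisfying Assumptions 1–3. Let $\mathcal M_{\rm sp}(h,M)$ be the subclass in which every nonzero entry of $\Delta_B$ has magnitude at least $1/M$.

**Remark 1.** *Assumption 3 gives $\sigma_i^2\in[1/M,M]$ and $\|I-B\|\le M$, so $\|\Delta_B\|\le2M$. On $\mathcal M_{\rm sp}$, each row and column of $\Delta_B$ therefore has at most $4M^4$ nonzero entries. The individual DAGs may still have order $p^2$ edges.*

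**Problem 1.** *Given $n$ independent samples from each SEM, output a subgraph of $\Delta$ that contains every edge $j\to i$ with $|(\Delta_B)_{i,j}|\ge1/M$.*

On $\mathcal M_{\rm sp}$, this is exact recovery of $\Delta$. Throughout, $h\ge1$ and $M$ are fixed and known, and $p$ is sufficiently large. The constants $c,C>0$ may change from line to line. They never depend on $p$, $n$ or the particular pair of SEMs.

## 4 MAIN RESULTS: MINIMAX RATES AT EVERY HEIGHT

We first express the model parameters as low-degree functions of the covariances, given the layering. Next we show how to find the layering. We then construct models in which lower degrees carry too little information, and state the resulting rates.

### 4.1 EACH LAYER DOUBLES THE DEGREE

A *labelling* is any map $\Lambda:[p]\to\{0,\dots,h\}$, with level sets $\Lambda_k$. Fix a smooth Lipschitz function $\chi:\mathbb R\to[1/(2M),2M]$ that is the identity on $[1/M,M]$. Starting from $S_h=\Sigma$ and $W_h=I$, define for decreasing $k$
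$$\begin{aligned}
d_i&=\chi((S_k)_{i,i})\quad(i\in\Lambda_k),& G_k&=\sum_{i\in\Lambda_k}d_i^{-1}e_ie_i^\top,\\
S_{k-1}&=S_k-S_kG_kS_k,& W_{k-1}&=(I-S_kG_k)W_k .
\end{aligned}\tag{2}$$
The second line is used only for $k\ge1$.

**Proposition 1.** *Let $\Lambda=L$. Then $W_kX$ is the residual of $X$ after linear regression on $X_{V_{k+1}}$, and $S_k$ is its covariance. For $i\in L_k$, we have $d_i=\sigma_i^2$, and $W_k$ and $I-B$ have the same $i$-th row.*

**Definition 1 (Words and Statistics).** *A word of degree $l$ is a product $\Sigma^{(\kappa_1)}g_1\cdots\Sigma^{(\kappa_l)}g_l$ with diagonal weights $g_a$. A statistic of order $r$ is a vector in $\mathbb R^p$ computed from one or two labellings by a fixed finite recipe, independent of $p$. Each step of the recipe does one of the following:*

1. *takes the indicator vector of a level set;*
2. *applies a smooth function coordinatewise to earlier vectors;*
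3. *takes the diagonal of a word of degree at most $r$ whose weights are earlier vectors.*

Statistics are population quantities, and their entries are bounded by known constants. In (2), $S_k$ is a signed sum of words of degree at most $2^{h-k}$, and $W_k-I$ is a signed sum of words of degree at most $2^{h-k}-1$. Their weights, and the diagonal of $G_k$, are statistics of order $2^{h-k}$.

The *plug-in estimate* of a statistic or word replaces every covariance factor by the sample second-moment matrix of its own batch of data. The batches are disjoint and of equal size. The output of each step of type 3 is truncated to its known bound.

**Lemma 1.** *Fix $\epsilon>0$ and a statistic $z$ of order $r$. If $n\ge Cp(\log p/p)^{1/r}$, then with probability $1-O(p^{-2})$,*
$$\sum_{i\in I}|\hat z_i(\Lambda,\Lambda')-z_i(\Lambda,\Lambda')|\le\epsilon m$$
*simultaneously for all $m\in[p]$, all sets $I$ with $|I|\le m$, and all $\Lambda,\Lambda'$ that each differ from $L$ in at most $m$ places. Likewise, a fixed word of degree at most $r$, whose weights are statistics of order $r$ evaluated at $L$, is estimated within $\epsilon$ in every entry.*

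### 4.2 FINDING THE LAYERING

For a labelling $\Lambda$, compute (2) in both models and set
$$\delta(\Lambda)=\sum_{\kappa}\sum_{k=1}^h\big\|\operatorname{off}\big((S^{(\kappa)}_k)_{\Lambda_k,\Lambda_k}\big)\big\|_F^2,$$
$$\Phi(\Lambda)=A\,\delta(\Lambda)+\|d^{(1)}-d^{(2)}\|_2^2+\sum_{\kappa,i}\log d_i^{(\kappa)}-\eta\sum_i\alpha^{\Lambda(i)}.$$

The first term penalizes residual correlation within the upper layers, and the second penalizes changes in the noise variances. Extending $\delta$ to level $0$ would require degree $2^{h+1}$. The logarithmic term controls that level at degree $2^h$, through Hadamard's inequality. The last term favors low levels. Thus $\Phi$ is the sum of the entries of a statistic of order $2^h$.

**Lemma 2.** *There are $A,\eta,\alpha,c>0$, depending only on $h$ and $M$, such that on $\mathcal M(h,M)$ every labelling satisfies*
$$\Phi(\Lambda)-\Phi(L)\ge c\,|\{i:\Lambda(i)\ne L(i)\}|.$$

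Lemma 1 estimates $\Phi$ only to within $\epsilon p$, which cannot detect one misplaced vertex. However, a difference of two scores can be rewritten as a short sum without increasing the order.

**Lemma 3.** *There is a statistic $z$ of order $2^h$ such that, for all labellings $\Lambda,\Lambda'$,*
$$\Phi(\Lambda)-\Phi(\Lambda')=\sum_{i:\Lambda(i)\ne\Lambda'(i)}z_i(\Lambda,\Lambda').\tag{3}$$

**Algorithm 1: Learning causal changes from $o(p)$ samples**

1. Estimate (3) for every ordered pair of labellings, using $\hat z$.
2. Let $\hat L$ be a labelling $\Lambda'$ for which the estimate is positive for all $\Lambda\ne\Lambda'$. If there is none, choose $\hat L$ arbitrarily.
3. For $i\in\hat L_k$, let the $i$-th row of $\hat B^{(\kappa)}$ be that of the plug-in estimate of $I-W_k^{(\kappa)}$ at $\hat L$.
4. Return $\hat L$ and the edges with $|\hat B^{(1)}_{i,j}-\hat B^{(2)}_{i,j}|>1/(2M)$.

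### 4.3 ON THE FAILURE OF SMALLER SAMPLES

The lower bounds fold a path of $2^q$ covariances into $q$ layers. Let $q\ge1$ and $r=2^q$. For $0<a<r$, let $v(a)$ be the exponent of the largest power of two dividing $a$. For a small absolute constant $\rho>0$, put
$$\rho_0=\rho,\qquad\rho_{t+1}=-\rho_t^2,\qquad\tau_t=2\sum_{l<t}\rho_l^2,\qquad\nu_t=1-\tau_t/2.$$
Let $(Y_0,\dots,Y_r)$ be centered Gaussian with tridiagonal covariance. Neighbors have covariance $\rho$, the two ends have variance $1$, and an interior $Y_a$ has variance $1+\tau_{v(a)}$.

**Proposition 2.** *Let $0\le t\le q$, and condition on all interior $Y_a$ with $v(a)<t$. The remaining variables $Y_0,Y_{2^t},\dots,Y_r$ have tridiagonal covariance. Neighbors have covariance $\rho_t$, the ends have variance $\nu_t$, and an interior $Y_a$ has variance $1+\tau_{v(a)}-\tau_t$.*

Take $K$ independent copies $Y^1,\dots,Y^K$. For each interior $a$, take an orthogonal $2K\times2K$ matrix $U_a$ and an independent $\xi_a\sim N(0,I_K)$, and form the block
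$$Z_a=U_a(Y_a^1,\dots,Y_a^K,\xi_a^\top)^\top .$$
By Proposition 2, the blocks with $v(a)=t$ jointly have identity conditional covariance given those with $v(a)<t$. For any choice of the $U_a$, the blocks therefore form a linear SEM with $q$ layers and unit noise variances.

For $s\in\{\pm1\}^K$, let $\mathbb Q^n_s$ be the law of $n$ samples of
$$\big((Z_a)_{0<a<r},\ (Y_0^j,\ s_jY_r^j)_{j\le K}\big),$$
where the $U_a$ are drawn once, independently from Haar measure, and are not observed.

**Lemma 4.** *If $K\ge7$, $n\le K$, and $s,s'$ differ in one coordinate, then*
$$\mathrm{KL}(\mathbb Q^n_s\,\|\,\mathbb Q^n_{s'})\le C_r\,(1+n^r/K^{r-1}).$$

### 4.4 MINIMAX RATES

Recall that $n_h(p)=p(\log p/p)^{2^{-h}}$, so $n_0=\log p$ and $n_{h+1}=\sqrt{p\,n_h}$.

**Theorem 1.** *Fix $h\ge1$.*

*(a) For every $M$ there is $C$ such that, if $n\ge Cn_h(p)$, Algorithm 1 returns $L$ and solves Problem 1 with probability at least $1-1/p$, uniformly on $\mathcal M(h,M)$.*

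*(b) There are $M_h$ and $c_h>0$ such that, if $M\ge M_h$ and $n\le c_hn_h(p)$, every estimator fails at Problem 1 with probability at least $1/2$ on some Gaussian pair in $\mathcal M(h,M)$. The same holds for estimating $L$.*

**Theorem 2.** *Fix $h\ge1$, and suppose that $L$ is given.*

*(a) For every $M$ there is $C$ such that, if $n\ge Cn_{h-1}(p)$, a polynomial-time estimator returns $\Delta$ with probability at least $1-1/p$, uniformly on $\mathcal M_{\rm sp}(h,M)$.*

*(b) There are $M_h$ and $c_h>0$ such that, if $M\ge M_h$ and $n\le c_hn_{h-1}(p)$, every estimator fails with probability at least $1/2$ on some Gaussian pair in $\mathcal M_{\rm sp}(h,M)$. This holds even if $\Delta$ has maximum degree two and all changes are edge deletions.*

**Corollary 1.** *For $M\ge M_h$, the minimax sample size for exact recovery on $\mathcal M_{\rm sp}(h,M)$, with $L$ unknown, lies between $c\,n_{\max\{1,h-1\}}(p)$ and $Cn_h(p)$.*

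**Remark 2.** *With order $n_h(p)$ samples, Algorithm 1 also estimates every weight of both SEMs to any fixed accuracy. Over $\mathcal M(h,M)$ with $M\ge M_h$, aiming only at the difference therefore saves at most a constant factor over estimating both models entrywise.*

**Remark 3 (Computational Complexity).** *Algorithm 1 compares all $(h+1)^p$ labellings, so it takes exponential time. The estimator in Theorem 2 uses a bounded number of matrix products.*

## 5 CONCLUSION

The height of the DDAG determines the minimax sample size under the layering conditions of Malik et al. (2024). Each layer halves the distance between the exponent of $p$ and $1$. Our results concern fixed $h$ and $M$, and we have not optimized the constants. Two questions remain open. The first is whether the rate in Theorem 1 can be attained in polynomial time. The second is the exact rate in Corollary 1 for $h\ge2$, where our bounds differ by one layer.

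## References

Bakry, D. & Émery, M. (1985), 'Diffusions hypercontractives', *Séminaire de Probabilités XIX*, 177–206.

Birgé, L. (1983), 'Approximation dans les espaces métriques et théorie de l'estimation', *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

Buzbee, B. L., Golub, G. H. & Nielson, C. W. (1970), 'On direct methods for solving Poisson's equations', *SIAM Journal on Numerical Analysis* **7**, 627–656.

Bystrova, D. & Devijver, E. (2026), 'Constraint-based difference graph discovery in a linear setting', arXiv:2606.13947.

Chen, T., Bello, K., Aragam, B. & Ravikumar, P. (2023), 'iSCAN: Identifying causal mechanism shifts among nonlinear additive noise models', *NeurIPS*.

Dicker, L. H. (2014), 'Variance estimation in high-dimensional linear models', *Biometrika* **101**.

Gao, M., Tai, W. M. & Aragam, B. (2022), 'Optimal estimation of Gaussian DAG models', *AISTATS*.

Ghoshal, A. & Honorio, J. (2018), 'Learning linear structural equation models in polynomial time and sample complexity', *AISTATS*.

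Ghoshal, A. & Honorio, J. (2019), 'Direct estimation of difference between structural equation models in high dimensions', arXiv:1906.12024.

Jiang, B., Wang, X. & Leng, C. (2018), 'A direct approach for sparse quadratic discriminant analysis', *JMLR* **19**(31).

Kong, W. & Valiant, G. (2018), 'Estimating learnability in the sublinear data regime', *NeurIPS*.

Lu, J. (2026), 'Optimal linear functional estimation for proportionally high-dimensional linear models', arXiv:2610.06875.

Malik, V., Bello, K., Ghoshal, A. & Honorio, J. (2024), 'Identifying causal changes between linear structural equation models', *UAI*.

Otto, F. & Villani, C. (2000), 'Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality', *Journal of Functional Analysis* **173**, 361–400.

Polyanskiy, Y. & Wu, Y. (2017), 'Strong data-processing inequalities for channels and Bayesian networks', in *Convexity and Concentration*, Springer.

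Rudelson, M. & Vershynin, R. (2013), 'Hanson–Wright inequality and sub-Gaussian concentration', *Electronic Communications in Probability* **18**.

van de Geer, S. & Bühlmann, P. (2013), '$\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs', *Annals of Statistics* **41**, 536–567.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Verzelen, N. & Gassiat, E. (2018), 'Adaptive estimation of high-dimensional signal-to-noise ratios', *Bernoulli* **24**.

Wang, Y., Squires, C., Belyaeva, A. & Uhler, C. (2018), 'Direct estimation of differences in causal graphs', *NeurIPS*.

Zhao, S. D., Cai, T. T. & Li, H. (2014), 'Direct estimation of differential networks', *Biometrika* **101**.

---

# SUPPLEMENTARY MATERIAL

## A DETAILED PROOFS

### A.1 PROOF OF PROPOSITION 1

*Proof.* The description of $W_k$ and $S_k$ holds for $k=h$, because $V_{h+1}$ is empty. Suppose it holds for $k$, and let $i\in L_k$. All parents of $i$ lie in $V_{k+1}$, and $\varepsilon_i$ is uncorrelated with $X_{V_{k+1}}$. Hence $(W_kX)_i=\varepsilon_i$. This identifies the $i$-th row of $W_k$ and gives $d_i=\chi(\sigma_i^2)=\sigma_i^2$.

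The noises indexed by $L_k$ are uncorrelated. Regressing $W_kX$ on them therefore leaves $(I-S_kG_k)W_kX$, whose covariance is $S_k-S_kG_kS_k$. □

### A.2 PROOF OF LEMMA 1

*Proof.* There are boundedly many batches, each of size $b\ge cn$. We use two standard facts about the second-moment matrix $\hat\Sigma$ of a batch.

First, $\|\hat\Sigma\|\le\lambda:=C(1+p/b)$ with probability at least $1-2e^{-p}$ (Vershynin 2018, Theorem 4.6.1). We take $\lambda\ge1$, and let $\mathcal G$ be the event that this bound holds for all batches.

Second, for fixed $R$ and $x>0$, the Hanson–Wright inequality (Rudelson & Vershynin 2013), applied to the standardized noises, gives
$$|\operatorname{tr}(R(\hat\Sigma-\Sigma))|\le C\big(\|R\|_F\sqrt{x/b}+\|R\|x/b\big)\tag{4}$$
with probability at least $1-2e^{-x}$.

Put $\gamma^2=\lambda^{r-1}(\log p)/b$. By increasing the constant in the hypothesis on $n$, we can make $\gamma\le1$ smaller than any prescribed positive constant.

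**Part 1: Words with fixed weights.** Let $F=\Sigma_1g_1\cdots\Sigma_lg_l$ have degree $l\le r$ and fixed bounded weights, and let $\hat F$ be its estimate. Fix $Q$ with $\|Q\|\le1$ and $\|Q\|_F^2\le m$. We claim that
$$\Pr\big(\mathcal G\cap\{|\operatorname{tr}(Q(\hat F-F))|>C\gamma m\}\big)\le Cp^{-10m}.\tag{5}$$

Take $x=10m\log p$, so that $\lambda^{a-1}x/b\le10\gamma^2m$ for $a\le r$. Let $R_0=Q$ and $R_a=R_{a-1}\hat\Sigma_ag_a$. The matrix $R_{a-1}$ is independent of batch $a$.

On $\mathcal G$ we have $\|R_a\|\le C\lambda^a$ and $\hat\Sigma_a^2\preceq\lambda\hat\Sigma_a$. Apply (4) to $R_{a-1}^\top R_{a-1}$, whose Frobenius norm is at most $\|R_{a-1}\|\|R_{a-1}\|_F$. On $\mathcal G$, outside the exceptional event of (4),
$$\|R_a\|_F^2\le C\lambda\operatorname{tr}(R_{a-1}^\top R_{a-1}\hat\Sigma_a)\le C\lambda\big(\|R_{a-1}\|_F^2+\lambda^{2a-2}x/b\big).$$
By induction, $\|R_a\|_F^2\le C\lambda^am$.

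Now $\operatorname{tr}(Q(\hat F-F))$ is the sum over $a$ of
$$\operatorname{tr}\big(R_{a-1}(\hat\Sigma_a-\Sigma_a)g_a\Sigma_{a+1}\cdots\Sigma_lg_l\big).$$
By (4), the magnitude of this term is at most $C(\sqrt{m\lambda^{a-1}x/b}+\lambda^{a-1}x/b)\le C\gamma m$. We have used (4) at most $2r$ times, which proves (5).

**Part 2: Induction along the recipe.** Let $\|y\|_{[m]}$ be the sum of the $m$ largest $|y_i|$. We show that each step has error at most $C\gamma m$ in this norm, for all $m$ and all admissible labellings. Steps of type 1 have no error. Steps of type 2 apply a Lipschitz function, because the true and estimated inputs are bounded.

For a step of type 3, the error before truncation is the maximum of $\operatorname{tr}(Q(\hat F-F))$ over diagonal $Q$ with entries in $\{0,\pm1\}$, at most $m$ of them nonzero. Truncation cannot increase it. We replace the sample covariances by the true ones first, and the estimated weights by the true ones second.

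For the first replacement, condition on the earlier batches. This fixes the estimated weights for every pair of labellings. There are at most $((h+1)p)^{2m}(2p+1)^m\le p^{6m}$ choices of $(\Lambda,\Lambda',Q)$. By (5) and a union bound over these choices and over $m$, the replacement costs at most $C\gamma m$, except on a subset of $\mathcal G$ of probability $O(p^{-4})$.

For the second replacement, changing one weight changes the trace by $\langle\hat g_a-g_a,y\rangle$. Here $y$ is the diagonal of a product of bounded matrices, one of which is $Q$. Thus $\|y\|_\infty\le C$ and $\|y\|_1\le C\|Q\|_*\le Cm$. It follows that
$$|\langle\hat g_a-g_a,y\rangle|\le C\|\hat g_a-g_a\|_{[m]}\le C\gamma m.$$

This proves the first assertion. For the entries of a word at $L$, repeat the argument with $m=1$ and the $p^2$ matrices $Q=e_je_i^\top$. □

### A.3 PROOF OF LEMMA 2

*Proof.* Let $m$ be the number of places where $\Lambda$ and $L$ differ. The constants below do not depend on $A$, $\eta$ or $\alpha$. We compare (2) with exact elimination. Define
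$$S_k^*=\Sigma-\Sigma\,\Omega^{\{\Lambda>k\}}\Sigma,\qquad\Gamma_k=(S_k^*)_{\Lambda_k,\Lambda_k},\qquad E_k=\operatorname{off}(\Gamma_k),$$
and $d_i^*=(\Gamma_k)_{i,i}$ for $i\in\Lambda_k$.

We use the following properties of Schur complements, padding inverses with zeros where needed:

- $\Gamma_k$ has spectrum in $[1/M,M]$, and $\det\Sigma=\prod_k\det\Gamma_k$.
- $S^*_{k-1}=S_k^*-S_k^*\Gamma_k^{-1}S_k^*$.
- $\Gamma_k^{-1}$ is the $\Lambda_k\times\Lambda_k$ block of $\Omega^{\{\Lambda\ge k\}}$.

Moreover, adding one index to $S$ changes $\Omega^S$ by a matrix of rank one, so
$$\operatorname{rank}(\Omega^S-\Omega^{S'})\le|S\triangle S'|.\tag{6}$$

**Part 1: A nuclear norm bound.** We claim that
$$\|E_k\|_*\le C\sqrt m\,\|E_k\|_F.\tag{7}$$
By (6), $S_k^*$ differs from its counterpart for $L$ by a matrix of rank at most $m$. That counterpart is diagonal on $L_k$, and $|\Lambda_k\setminus L_k|\le m$. Hence $\Gamma_k$ is a diagonal matrix plus a matrix $R$ of rank at most $3m$, and $E_k=\operatorname{off}(R)$.

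Let $I$ index the $3m$ largest $|R_{i,i}|$, or all of them if there are fewer. The matrix $R$ approximates its own diagonal part with Frobenius error $\|E_k\|_F$. The Eckart–Young theorem therefore gives $\sum_{i\notin I}R_{i,i}^2\le\|E_k\|_F^2$. So $R'=R_{I^c,I^c}$ satisfies $\|R'\|_F\le\sqrt2\|E_k\|_F$, and
$$\|\operatorname{off}(R')\|_*\le2\|R'\|_*\le2\sqrt{6m}\,\|E_k\|_F.$$
The rest of $E_k$ lies in the rows and columns indexed by $I$. It has rank at most $6m$ and Frobenius norm at most $\|E_k\|_F$. This proves (7).

**Part 2: Comparing the two eliminations.** Let $\|\cdot\|_\bullet$ be the Frobenius or the nuclear norm. Taking the diagonal part contracts both. Since $\chi$ is Lipschitz and fixes each $d_i^*$,
$$\|G_k-\Gamma_k^{-1}\|_\bullet\le C(\|S_k-S_k^*\|_\bullet+\|E_k\|_\bullet).$$
All matrices in the two recursions have bounded operator norm. Downward induction gives
$$\|S_k-S_k^*\|_\bullet\le C\sum_{l>k}\|E_l\|_\bullet.\tag{8}$$
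For $k\ge1$, it follows that $\|E_k\|_F\le\sqrt\delta+C\sum_{l>k}\|E_l\|_F$, and hence that $\|E_k\|_F\le C\sqrt\delta$. The right side of (8) never involves $E_0$. So (7) and (8) give
$$\|d-d^*\|_2\le C\sqrt\delta,\qquad\|d-d^*\|_1\le C\sqrt{m\delta}.\tag{9}$$

**Part 3: The first three terms of the score.** Let $I+\tilde E_k$ be the correlation matrix of $\Gamma_k$. Its spectrum lies in $[M^{-2},M^2]$, and $\tilde E_k$ has trace zero. On the corresponding range, $x-\log(1+x)\ge cx^2$. Therefore
$$\sum_i\log d_i^*-\log\det\Sigma=-\sum_k\log\det(I+\tilde E_k)\ge c\sum_{k=0}^h\|E_k\|_F^2.$$

Let $\Psi$ be the sum of the first three terms of $\Phi$, and put
$$\mathcal E=\sum_\kappa\sum_{k=0}^h\|E_k^{(\kappa)}\|_F^2+\|d^{*(1)}-d^{*(2)}\|_2^2.$$
By Proposition 1, $\Psi(L)=\sum_\kappa\log\det\Sigma^{(\kappa)}$. Using (9), for all sufficiently large $A$,
$$\Psi(\Lambda)-\Psi(L)\ge c_0\mathcal E+(A-C)\delta-C\sqrt{m\delta}\ge c_0\mathcal E-C_0m/A.\tag{10}$$

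**Part 4: Counting misplaced vertices.** Let $y_k=|\Lambda_k\triangle L_k|$ and $x_k=\sum_{l<k}y_l$. The sets $V_k$ and $\{\Lambda\ge k\}$ differ in at most $x_k$ places. By (6) and Assumption 3,
$$\|\Omega^{V_k}-\Omega^{\{\Lambda\ge k\}}\|_F^2\le Cx_k.$$
Also, $\Gamma_k^{-1}$ is within $C\|E_k\|_F$, in Frobenius norm, of the diagonal matrix with entries $1/d_i^*$. Subtracting the two models gives
$$\sum_{j\in\Lambda_k}(\Delta_\Omega^{V_k})_{j,j}^2\le C(\mathcal E+x_k).$$

By Assumption 2, each $j\in\Lambda_k$ with $L(j)>k$ contributes at least $M^{-2}$ to this sum. At most $x_k$ vertices of $\Lambda_k$ have $L(j)<k$. Hence, for some $C_1\ge1$,
$$y_k=|L_k|-|\Lambda_k|+2|\Lambda_k\setminus L_k|\le|L_k|-|\Lambda_k|+C_1(\mathcal E+x_k).$$

Take $\alpha=1/(2C_1+1)$, so that $C_1\sum_k\alpha^kx_k\le\frac12\sum_k\alpha^ky_k$. Multiply the last display by $\alpha^k$ and sum over $k$. Since $\sum_ky_k=2m$,
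$$\alpha^hm\le\tfrac12\sum_k\alpha^ky_k\le\sum_i(\alpha^{L(i)}-\alpha^{\Lambda(i)})+2C_1\mathcal E.$$
With $\eta=c_0/(2C_1)$, this and (10) give $\Phi(\Lambda)-\Phi(L)\ge(\eta\alpha^h-C_0/A)m$. Choosing $A$ large finishes the proof. □

### A.4 PROOF OF LEMMA 3

*Proof.* Let $J=\{i:\Lambda(i)\ne\Lambda'(i)\}$. We prove a more general statement. If $g$ is a statistic of one labelling and $w$ is a statistic of two, both of order $r$, then
$$\langle w,g(\Lambda)-g(\Lambda')\rangle=\sum_{i\in J}z_i$$
for some statistic $z$ of order $r$. The lemma is the case $w=\mathbf 1$. We use induction on the recipe for $g$, for all $w$ at once, as in reverse-mode differentiation.

If $g$ is an indicator, take $z_i=w_i(g_i(\Lambda)-g_i(\Lambda'))$, which vanishes outside $J$.

If $g=f(g_1,\dots,g_l)$, write
$$f(x)-f(x')=\sum_af_a(x,x')(x_a-x_a'),\qquad f_a(x,x')=\int_0^1\partial_af(x'+t(x-x'))\,dt.$$
Each $f_a$ is smooth. Apply the induction hypothesis to $g_a$, with the coordinatewise product $wf_a$ in place of $w$.

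Finally, let $g=\operatorname{diag}(\Sigma_1g_1\cdots\Sigma_lg_l)$, and let primes denote evaluation at $\Lambda'$. By telescoping, the inner product equals
$$\sum_a\operatorname{tr}\big(\Sigma_1g_1\cdots\Sigma_a(g_a-g_a')\Sigma_{a+1}g'_{a+1}\cdots\Sigma_lg_l'\,w\big).$$
By cyclicity of the trace, term $a$ is $\langle w_a,g_a-g_a'\rangle$, where $w_a$ is the diagonal of a word of the same degree $l$. Thus $w_a$ is a statistic of order $r$, and the induction hypothesis applies. □

### A.5 PROOF OF PROPOSITION 2

*Proof.* The case $t=0$ is the definition. Suppose the statement holds for some $t<q$. The variables with $v(a)=t$ are every second one of those remaining, so they are conditionally independent, with variance $1$.

Conditioning on one of them subtracts $\rho_t^2$ from the variance of each of its two neighbors, and gives those neighbors covariance $-\rho_t^2=\rho_{t+1}$. A surviving interior variable has two such neighbors, and an end has one. Since $\tau_{t+1}=\tau_t+2\rho_t^2$, the statement holds for $t+1$. □

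### A.6 PROOF OF LEMMA 4

*Proof.* We use the following theorem (Bakry & Émery 1985, Otto & Villani 2000). Let $\pi\propto e^{-H}$ be a probability measure on a compact connected Riemannian manifold, with $H$ smooth. If $\mathrm{Ric}+\nabla^2H\ge\theta>0$, then every probability measure $\mu$ satisfies
$$\mathsf W_2^2(\mu,\pi)\le(2/\theta)\,\mathrm{KL}(\mu\|\pi),$$
where $\mathsf W_2$ is the quadratic Wasserstein distance. On products of spheres, the bound also holds for the Euclidean distance, which is smaller than the geodesic distance.

**Part 1: Reduction to independent links.** Let $j$ be the coordinate where $s$ and $s'$ differ. Reveal the first $K$ columns of each $U_a$, except column $j$. This cannot decrease the divergence. The copies other than $Y^j$ become observable. They are independent of the remaining data and have the same law under $s$ and $s'$, so we discard them.

What remains of $Z_a$ lies in a known space of dimension $N=K+1$. Column $j$ of $U_a$ is a uniform unit vector $u_a$ in this space. Put $u_0=1$ and $u_r=s_j$. Given the $u_a$, one sample is Gaussian with block tridiagonal covariance. The diagonal blocks are $I+t_au_au_a^\top$ and the adjacent blocks are $\rho u_{a-1}u_a^\top$. Here $t_0=t_r=0$, and $t_a=\tau_{v(a)}\le4\rho^2$ otherwise.

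For $a=1,\dots,r$, let $(x_a,y_a)$ be conditionally independent centered Gaussian pairs with covariance
$$\begin{pmatrix}I&2\rho\,u_{a-1}u_a^\top\\2\rho\,u_au_{a-1}^\top&I+2t_au_au_a^\top\end{pmatrix}.$$
Let $y_0$ and $x_{r+1}$ be independent standard normal scalars. The vectors $(y_a+x_{a+1})/\sqrt2$, for $0\le a\le r$, have the law of one sample. It therefore suffices to bound the divergence when all the pairs are observed.

Let $F_a$ consist of the $n$ samples of $(x_a,y_a)$, and let $P^a_{u_{a-1},u_a}$ be its conditional law. For small $\rho$, the covariances above have spectrum in $[1/2,3/2]$. The formula for the divergence between Gaussians gives
$$\mathrm{KL}(P^a_{u,w}\|P^a_{u',w})\le Cn\|u-u'\|^2.\tag{11}$$
Also, $P^a_{u,-w}=P^a_{-u,w}$.

**Part 2: Curvature of the posterior.** Fix $1\le a<r$. Given $F_{\le a}$, the law of $(u_1,\dots,u_a)$ has density proportional to $e^{-H}$ on a product of spheres, where $H=\sum_{l\le a}H_l(u_{l-1},u_l)$. Explicitly, $H_l$ is the sum over samples of $\frac12\omega^\top\Theta_l\omega$, with
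$$\omega=\begin{pmatrix}u_{l-1}^\top x_l\\u_l^\top y_l\end{pmatrix},\qquad\Theta_l=\begin{pmatrix}1&2\rho\\2\rho&1+2t_l\end{pmatrix}^{-1}-I.$$
No determinant appears, because it is the same for all unit vectors.

Since $n\le N$, with probability at least $1-2re^{-N/2}$ all the data matrices formed from the $x_l$ or the $y_l$ have norm at most $4\sqrt N$. On this event, each $H_l$ is a quadratic form of norm at most $C\rho N$.

Along a geodesic with velocity $(\dot u_l)$, we have $\ddot u_l=-\|\dot u_l\|^2u_l$. Each $u_l$ occurs in at most two terms of $H$. Hence $|\ddot H|\le C\rho N\sum_l\|\dot u_l\|^2$, with an absolute constant $C$. The Ricci curvature is $N-2\ge3N/4$. For small $\rho$, the quoted theorem applies with $\theta=N/2$.

Let $\mu_a$ be the posterior law of $u_a$, and let $\mu_a^-$ be its image under $u\mapsto-u$. Extend $\mu_a^-$ to the product of spheres using the posterior conditional law given $u_a$, apply the theorem, and project back. On the event above, this gives
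$$\mathsf W_2^2(\mu_a^-,\mu_a)\le\frac4N\mathrm{KL}(\mu_a^-\|\mu_a)=\frac4N\mathrm{KL}(\mu_a\|\mu_a^-).\tag{12}$$
Off that event, the left side is at most $4$.

**Part 3: Contraction along the chain.** Let $u_r$ be a uniform sign. Define
$$J_a=\mathrm{KL}\big(\mathrm{Law}(F_{\le a},u_a)\,\|\,\mathrm{Law}(F_{\le a},-u_a)\big).$$
By (11), $J_1\le Cn$. For $a<r$, the chain rule gives $J_a=\mathbb E\,\mathrm{KL}(\mu_a\|\mu_a^-)$.

Consider the two laws defining $J_{a+1}$, and call their last component $w$. The pair $(F_{\le a},w)$ has the same distribution under both. Given this pair, the two laws of $F_{a+1}$ are
$$\int P^{a+1}_{u,w}\,\mu_a(du)\qquad\text{and}\qquad\int P^{a+1}_{u,w}\,\mu_a^-(du).$$
Couple $\mu_a$ and $\mu_a^-$ optimally. Joint convexity of the divergence, (11) and (12) give
$$J_{a+1}\le Cn\,\mathbb E\,\mathsf W_2^2(\mu_a,\mu_a^-)\le C\frac nNJ_a+Crne^{-N/2}.$$
Hence $J_r\le C_r(1+n^r/N^{r-1})$. Finally, $J_r$ is the average of the two directed divergences between the laws of $F_{\le r}$ given $u_r=1$ and $u_r=-1$. Each is therefore at most $2J_r$. □

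### A.7 PROOF OF THEOREM 1

*Proof.* **Part 1: Upper bound.** Apply Lemma 1, with $r=2^h$, to the statistic of Lemma 3. Take $\epsilon$ smaller than the constant $c$ in Lemma 2. Every comparison involving $L$ then has the correct sign. So $L$ passes Step 2 of Algorithm 1, and every other labelling fails against $L$.

By Proposition 1 and the second assertion of Lemma 1, Step 3 estimates all entries of both $B^{(\kappa)}$ to any fixed accuracy. Accuracy $1/(8M)$ makes Step 4 correct.

**Part 2: The hard pairs.** Let $q=h$, $r=2^h$ and $K=\lfloor p/(4r(h+1))\rfloor$. Take two independent versions of the construction in Section 4.3, with sign vectors $s$ and $-s$. Mark the second with primes. Assign level $h-v(a)$ to all coordinates of $Z_a$ and $Z_a'$.

For each $j\in[K]$, add a group of four variables. Dropping the index $j$, they are
$$X_1=Y_0+sY_r+\zeta_1,\quad X_2=\zeta_2,\quad X_3=Y_0'-sY_r'+\zeta_3,\quad X_4=\zeta_4.$$
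In model $\kappa$, the vector $\zeta$ is independent of everything else and centered Gaussian, with covariance $T^{(\kappa)}-2\nu_{h-1}\mathbf{Diag}(1,0,1,0)\succeq I$. Here
$$T^{(\kappa)}=\begin{pmatrix}4I&O^{(\kappa)}\\O^{(\kappa)}&4I\end{pmatrix},\qquad O^{(1)}=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad O^{(2)}=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Condition on the blocks of level at least $2$. By Proposition 2, $(X_1,\dots,X_4)$ has covariance $T^{(\kappa)}$. Its only covariances with the variables that make up the level-1 blocks are
$$\operatorname{Cov}(X_1,Y_{r/2})=(1+s)\rho_{h-1},\qquad\operatorname{Cov}(X_3,Y'_{r/2})=(1-s)\rho_{h-1}.$$

Suppose $s=-1$. Assign level $1$ to $X_1,X_2$ and level $0$ to $X_3,X_4$. The pair $(X_1,X_2)$ has conditional covariance $4I$ and is conditionally independent of the level-1 blocks. Given all levels at least $1$, the pair $(X_3,X_4)$ has covariance
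$$\mathbf{Diag}\big(15/4-4\rho_{h-1}^2,\ 15/4\big)$$
in both models. The weights from $(X_1,X_2)$ to $(X_3,X_4)$ are $O^{(\kappa)}/4$, so all four change by $\pm1/4$. By (1), the diagonal entries of $\Delta_\Omega^{V_0}$ at $X_1$ and $X_2$ are
$$\pm\frac1{16}\left(\frac1{15/4-4\rho_{h-1}^2}-\frac4{15}\right)\ne0.$$
If $s=1$, the same holds with $(X_1,X_2)$ and $(X_3,X_4)$ exchanged.

Different groups involve independent copies of $Y$ and $Y'$. Thus each level has a diagonal conditional covariance given the higher levels, and it is the same in both models. The two distributions are therefore linear SEMs with common noise variances, in which every edge decreases the assigned level. Their covariances are orthogonally similar to block diagonal matrices, with positive definite blocks from a finite list depending only on $h$. So their spectra lie in some interval $[1/C_h,C_h]$.

**Part 3: Enforcing the assumptions.** To each coordinate of a block of level $l$, attach a *tail*. This is a directed path through $l$ new vertices, of levels $l-1,\dots,0$, with independent standard Gaussian noises. Its edges have weight $\sqrt{C_h+1}$ in the first model and $0$ in the second. There are now at most $4r(h+1)K\le p$ vertices. Add isolated vertices to reach $p$.

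Every vertex of positive assigned level has a changed edge into the next level. The assigned levels therefore equal $L$, and Assumption 1 holds.

For a block coordinate, its tail contributes $C_h+1$ to (1). The other terms sum to at least $-C_h$, because their negative parts are bounded in total by a diagonal entry of the second precision matrix before the tails were added. For a non-terminal tail vertex, (1) equals $C_h+1$. Together with Part 2, this proves Assumption 2 for large $M$.

Attaching tails is a linear map of the old variables and the new noises, with bounded norm and bounded inverse. Hence all these pairs lie in $\mathcal M(h,M_h)$ for some $M_h\ge4$, whatever the signs and orthogonal matrices are.

**Part 4: Testing.** Let $s^0=(-1,\dots,-1)$, and let $s^j$ be $s^0$ with coordinate $j$ flipped. Let $\mathbb P_j$ be the law of all the data under $s^j$, averaged over Haar matrices $U_a,U_a'$. The data can be generated from $\mathbb Q_s^{2n}\otimes\mathbb Q_{-s}^{2n}$ by a randomized map that uses neither $s$ nor these matrices. As $n\le c_hn_h(p)=o(p)$, Lemma 4 gives
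$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le C(1+n^r/p^{r-1})\le C(1+c_h^r\log p).\tag{13}$$

Let $\mathcal A_j$ be the event that the output contains $X_3\to X_1$ in group $j$ and in no other group. Under $s^j$, success implies $\mathcal A_j$. These events are disjoint, so $\mathbb P_0(\mathcal A_j)\le1/K$ for some $j$.

If the estimator succeeded with probability at least $1/2$ on every pair, then $\mathbb P_j(\mathcal A_j)\ge1/2$. Data processing would give
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\ge\tfrac12\log K-\log2.$$
This contradicts (13) for small $c_h$ and large $p$. The layering also determines $s$, so the same argument applies to estimating $L$. □

### A.8 PROOF OF THEOREM 2

*Proof.* **Part 1: Upper bound.** Use (2) with $\Lambda=L$, for $k\ge1$ only. All words and statistics involved have degree or order at most $r=2^{h-1}$. Index matrix blocks by $0$, $1$ and $T$, standing for $L_0$, $L_1$ and $V_2$. By Proposition 1 and the structural equations,
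$$B_{0,1}=(S_1G_1)_{0,1},\qquad F:=-(W_1)_{0,T}=B_{0,T}+B_{0,1}B_{1,T}.$$
In both models, Lemma 1 estimates $F$, $B_{0,1}$ and all rows of $B$ of positive level to entrywise accuracy $\epsilon\le1/(8M)$. Threshold the estimated differences of weights at $1/(2M)$. Outside the block $(0,T)$, this gives the exact support of $\Delta_B$, and its entries to within $2\epsilon$.

For the remaining block, use
$$(\Delta_B)_{0,T}=F^{(1)}-F^{(2)}-(\Delta_B)_{0,1}B^{(1)}_{1,T}-B^{(2)}_{0,1}(\Delta_B)_{1,T}.$$
By Remark 1, each entry of either product has at most $4M^4$ nonzero terms. The same is true after the thresholded estimates are substituted. The resulting entrywise error is at most $C\epsilon$, where $C$ depends only on $M$. For small $\epsilon$, thresholding recovers this block too. The procedure uses a bounded number of matrix products.

**Part 2: Lower bound for $h\ge2$.** Use one version of the construction in Section 4.3, with $q=h-1$, $r=2^q$ and $K=\lfloor p/(4r(h+1))\rfloor$. Assign level $h-v(a)\ge2$ to $Z_a$. Let $\beta=\rho_q/\nu_q\ne0$. Let $\theta=1$ in the first model and $\theta=0$ in the second. For each $j\in[K]$, add three variables of levels $2$, $1$ and $0$:
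$$X_1\sim N(0,1),\qquad X_2=Y_0+\theta X_1,\qquad X_3=sY_r+\theta\beta X_1,$$
where $X_1$ is independent of all other randomness.

By Proposition 2, given the blocks, $Y_0$ has variance $\nu_q$, and the regression coefficient of $sY_r$ on $Y_0$ is $s\beta$. Hence
$$X_2=\theta X_1+\ell_2(Z)+\varepsilon_2,\qquad X_3=s\beta X_2+\theta\beta(1-s)X_1+\ell_3(Z)+\varepsilon_3.$$
The linear forms $\ell_2,\ell_3$ do not depend on $\theta$. Neither do the noise variances, which are $\nu_q$ and $\nu_q(1-\beta^2)$. Thus $X_1\to X_2$ always changes, $X_1\to X_3$ changes exactly when $s=-1$, and no other weight changes.

Attach tails as in Section A.7 to all block coordinates and to each $X_2$, and pad with isolated vertices. The assigned levels equal $L$ and do not depend on $s$ or the $U_a$. Every change is the deletion of an edge whose weight is bounded away from zero, and $\Delta$ has maximum degree two. All terms of (1) are nonnegative, so Assumption 2 holds. The spectra are bounded as before. Hence the pairs lie in $\mathcal M_{\rm sp}(h,M_h)$ for a suitable $M_h$.

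Since $\Delta$ determines $s$, the testing argument of Section A.7 applies with $r=2^{h-1}$.

**Part 3: Lower bound for $h=1$.** Take $K=\lfloor p/3\rfloor$ independent groups with standard Gaussian noises and equations
$$X_1=\varepsilon_1,\qquad X_2=\theta X_1+\varepsilon_2,\qquad X_3=\tfrac12\theta(1-s)X_1+\varepsilon_3.$$
After padding, these pairs lie in $\mathcal M_{\rm sp}(1,M_1)$ for an absolute constant $M_1$, and they share one layering. Flipping one sign gives divergence $n/2$. The same testing argument shows that $n\ge c\log p$ is necessary. □

### A.9 PROOF OF COROLLARY 1

*Proof.* Theorem 1(a) gives the upper bound, and Theorem 2(b) gives the lower bound for $h\ge2$.

For $h=1$, the pairs of Section A.7 have no vertices above level $1$, and the level-1 variables are independent. The weights from the blocks into the groups are therefore the same in both models. The only changes are the tail edges and the four entries $\pm1/4$ in each group. These pairs lie in $\mathcal M_{\rm sp}(1,M_1)$, so the lower bound $c\,n_1(p)$ holds on that class. □
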